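\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Sharp Online Sample Complexity for Conditional Diffusion Models:\\ Uniform Timesteps Cost Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the sample complexity of online denoising score matching depends on the distribution of training times. Consider conditional densities of smoothness $\alpha_x$ in a $d_x$-dimensional response and $\alpha_y$ in a covariate of intrinsic dimension $d_y'$. If the timestep law has a power-law density that puts mass of order $u^\nu$ on noise levels below $u$, then
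\[
N=\widetilde\Theta\bigl(\epsilon^{-\Gamma_\nu}\bigr),
\qquad
\Gamma_\nu=2+\frac{d_x+\nu}{\alpha_x}+\frac{d_y'}{\alpha_y},
\]
samples are necessary and sufficient for total-variation error $\epsilon$. The minimax exponent is $\Gamma_0$. Uniform timesteps therefore cost exactly two extra dimensions, and the cosine schedule costs one. Log-normal noise levels require quasi-polynomially many samples. Reweighting the loss cannot remove these costs.

Since a denoising sample determines its clean data point, the lower bound must use the way training reads its target. We prove it for three types of learner: empirical risk minimization over any finite class whose description length may exceed the usual one by a factor of nearly $1/\epsilon$; one-pass gradient methods with a small noise floor, on any architecture; and time-gated networks of any size, trained in exact arithmetic. The matching upper bound holds for averaged one-pass SGD on an explicit score class, with no Polyak--\L{}ojasiewicz (PL) or trajectory-containment assumption. We also show that PL constants must deteriorate polynomially for every architecture, and we find the number of noise draws per example that restores the minimax rate.
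\end{abstract}

\section{Introduction}

A conditional diffusion model is trained by drawing a data pair, a diffusion time and a Gaussian perturbation, and regressing a denoising target on the perturbed input. The law $\pi$ of the time is a design choice. Uniform, cosine \cite{nichol} and log-normal \cite{karras} laws are all common. In the population objective, a change of $\pi$ can be undone by reweighting the loss, so $\pi$ is often viewed as a device for reducing Monte Carlo variance \cite{kingma}.

Minimax theory for diffusion models largely sets this choice aside by integrating the loss exactly over time and noise \cite{oko,fu,tang}. Oko, Akiyama and Suzuki \cite[Section 4.1]{oko} show that their rate survives sampling if one uses log-uniform times, or polynomially many uniform times per example. They regard one of these remedies as unavoidable, but give no lower bound to that effect.

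Gaur, Trivedi, Kunapuli, Bedi and Aggarwal \cite{gaur} study the online protocol itself, with one uniform time and one perturbation for each fresh pair. They bound the sampling error of finite-time SGD under a localized PL inequality and trajectory containment. If the optimization constants stay bounded as the network grows, their bound gives $N=\tO(\epsilon^{-2})$. They leave open both containment for concrete models and guarantees without PL. The underlying question is how many samples this protocol needs when no optimization geometry is assumed.

\paragraph{Main result and scope.}
Accuracy $\epsilon$ requires resolving the response at scale $h=\epsilon^{1/\alpha_x}$. We show that samples with noise level well above $h$ do not help at that scale. For regular timestep laws, up to logarithms,
\begin{equation}\label{eq:law}
N\cdot\pi\{\text{noise level}\le h\}\ \asymp\ \epsilon^{-\Gamma_0}.
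\end{equation}
The right side is the minimax sample size. Table~\ref{tab:rates} lists the consequences. In the unconditional case, uniform timesteps give the rate $N^{-\alpha/(2\alpha+d+2)}$ in place of $N^{-\alpha/(2\alpha+d)}$.

\begin{table}[h]
\centering
\caption{Sharp requirements up to logarithmic factors. Here $\Gamma_0=2+d_x/\alpha_x+d_y'/\alpha_y$, and the cosine schedule has no offset.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
\textbf{Timestep law}&\textbf{Online samples}&\textbf{Draws per pair for minimax rate}\\
\midrule
Log-uniform&$\epsilon^{-\Gamma_0}$&$1$\\
Cosine, linear interpolant&$\epsilon^{-\Gamma_0-1/\alpha_x}$&$N^{1/(\alpha_x\Gamma_0)}$\\
Uniform \cite{oko,gaur}&$\epsilon^{-\Gamma_0-2/\alpha_x}$&$N^{2/(\alpha_x\Gamma_0)}$\\
Log-normal&$\exp\Theta(\log^2(1/\epsilon))$&not determined\\
\bottomrule
\end{tabular}
\end{table}

Relation \eqref{eq:law} cannot hold for all algorithms. The input and target together determine the clean point, so an algorithm could recover it and noise it again. Since SGD on specially built networks can emulate general algorithms \cite{abbe}, some restriction is to be expected even for gradient methods. We give three restrictions, each sufficient alone. Our responses are full-dimensional, with density comparable to a Gaussian, and dimensions are treated as constants.

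\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Lower bounds for every timestep law.} Theorem~\ref{thm:lower} covers empirical risk minimization with arbitrary weight sharing across time, gradient methods with a noise floor, and time-gated networks. In the first two cases it holds for every sampler and loses no logarithmic factor.
\item \textbf{A matching guarantee for online SGD.} Theorem~\ref{thm:upper} attains \eqref{eq:law} with an explicit network that is linear in its trainable weights. The same algorithm matches all three lower bounds.
\item \textbf{An obstruction to uniform PL geometry.} For every architecture, the optimization constants in \cite{gaur} must grow at least like $\epsilon^{-(d_x+2)/\alpha_x-d_y'/\alpha_y}$, up to logarithms, if they are to hold over the smoothness class (Corollary~\ref{cor:pl}).
\item \textbf{The number of noise draws per example.} Corollary~\ref{cor:reuse} proves, in our setting, the necessity asserted in \cite{oko} and identifies its exponent.
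\end{itemize}

The main technical tool is Lemma~\ref{lem:cell}. The set of targets on which least squares selects a given hypothesis is convex. The lemma shows that a partition of Gaussian space into $e^D$ convex sets correlates with a sum of bounded coordinate functions only through their affine parts, up to a total error $\mathcal O(D)$. This error does not grow with the number of samples. The affine part of an oscillation at scale $h$ is exponentially small at noise levels above $h$. For gated networks we use a different fact: the last stage of the sampler is nearly a low-rank operator.

\section{Preliminaries and Problem Formulation}

The pair $(X_0,Y)\sim P$ takes values in $\R^{d_x}\times\R^{d_y}$, with $d_x\ge1$, conditional law $p_0(\cdot\mid y)$ and marginal $P_Y$. We write $\gamma$ for the standard Gaussian law or density, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The total mass norm of a signed measure is $\|\cdot\|_1$. Constants $c,C>0$ depend only on the class in Assumption~\ref{ass:data} and may change between lines. The accuracy $\epsilon$ is always below such a constant. A tilde hides powers of $\log(1/\epsilon)$.

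\paragraph{Forward diffusion and denoising samples.}
Let
\[
X_t=e^{-t}X_0+\sigma_t\xi,\qquad \sigma_t^2=1-e^{-2t},\qquad \beta_t=e^{-t}/\sigma_t,
\]
with $\xi\sim\gamma$ independent of the data. We call $\sigma_t$ the noise level. The conditional density of $X_t$ is $p_t(\cdot\mid y)$, and $s^\star(x,y,t)=\nabla_x\log p_t(x\mid y)$.

Fix a grid $0<t_0<\dots<t_K=T$, with $\Delta_k=t_k-t_{k-1}$ and $H_K=T-t_0$. A \emph{timestep law} $\pi$ gives probability $\pi_k$ to $t_k$, $1\le k\le K$. A \emph{denoising sample} uses a fresh pair and an independent $t\sim\pi$. It consists of an input and a target,
\[
U=(X_t,Y,t),\qquad Z=-(X_t-e^{-t}X_0)/\sigma_t^2,
\]
and satisfies $\E[Z\mid U]=s^\star(U)$. With $W=(X_0-e^{-t}X_t)/\sigma_t$ we have
\begin{equation}\label{eq:W}
X_0=e^{-t}X_t+\sigma_tW,\qquad Z=-X_t+\beta_tW .
\end{equation}

\paragraph{Generated law.}
Given a score $\widehat s$ and a value $y$, the exponential integrator starts from $x_K\sim\gamma$ and returns $x_0$, where
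\begin{equation}\label{eq:sampler}
x_{k-1}=x_k+(e^{\Delta_k}-1)\bigl(x_k+2\widehat s(x_k,y,t_k)\bigr)+\sqrt{e^{2\Delta_k}-1}\,\xi_k
\end{equation}
and the $\xi_k\sim\gamma$ are independent. More generally, a \emph{learner} is a measurable map from $N$ independent denoising samples and an independent seed to a conditional law $\widehat p$. Its \emph{risk} over a class $\mathcal P$ is
\[
\sup_{P\in\mathcal P}\E\,\E_Y\TV\bigl(p_0(\cdot\mid Y),\widehat p(\cdot\mid Y)\bigr).
\]

\paragraph{Low-noise mass.}
Two quantities measure how much training occurs at noise level $u$:
\[
\overline F_\pi(u)=\sum_k\pi_k\,e^{-\sigma_{t_k}^2/u^2},
\qquad
\underline F_\pi(u)=\min_{k:\,t_k\ge u^2}\frac{\pi_k}{\Delta_k\beta_{t_k}^2}.
\]
The first enters the lower bounds and the second the upper bound.

\paragraph{Notation summary.}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
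$\ell=\log(1/\epsilon)$&logarithmic factor\\
$h=\epsilon^{1/\alpha_x}$, $h_y=\epsilon^{1/\alpha_y}$&response and covariate resolutions\\
$m_\epsilon=h^{-d_x}h_y^{-d_y'}$&degrees of freedom at accuracy $\epsilon$\\
$\Gamma_\nu=2+(d_x+\nu)/\alpha_x+d_y'/\alpha_y$&sample exponent; $\epsilon^{-\Gamma_0}=m_\epsilon/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}
The \emph{standard grid} has $t_0=\epsilon^2h^2$ and $\Delta_k=\epsilon^2\min\{1,t_{k-1}\}$, and ends at its first point $T\ge\ell$. It has $K\le C\ell\epsilon^{-2}$ steps.

\section{Main Results}

\subsection{Distributional and Geometric Assumptions}

\begin{assumption}[Anisotropic smoothness class]\label{ass:data}
Fix $\alpha_x,\alpha_y>0$, integers $q>\max\{\alpha_x,\alpha_y\}$ and $0\le d_y'\le d_y$, and $A\ge2^{d_y'}$. The class $\mathcal P$ consists of the laws with the following properties.
\begin{enumerate}
\item \textbf{Intrinsic dimension.} The support of $P_Y$ lies in $[0,1]^{d_y}$. For every $u\in(0,1]$, it meets at most $Au^{-d_y'}$ of the half-open cubes of the lattice $u\mathbb Z^{d_y}$.
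\item \textbf{Smooth density ratio.} We have $p_0(x\mid y)=\gamma(x)f(x,y)$ for a continuous $f:\R^{d_x+d_y}\to[1/2,2]$. Its $q$-th finite differences with steps $(u,0)$ and $(0,v)$ are bounded by $A\|u\|^{\alpha_x}$ and $A\|v\|^{\alpha_y}$, respectively.
\end{enumerate}
\end{assumption}

This is an anisotropic H\"older--Zygmund version of the Gaussian-ratio condition in \cite{fu}. The covariate need not have a density, and its support is unknown. Setting $d_y=0$ gives the unconditional problem.

\subsection{Training Models}

\begin{definition}[Three types of learner]\label{def:learners}\
\begin{enumerate}
\item[(a)] A learner is \emph{$D$-convex} if, for almost all inputs and seeds, the space $\R^{Nd_x}$ of targets splits into at most $e^D$ convex sets, on each of which $\widehat p$ is constant.
\item[(b)] A learner is \emph{$\rho$-dithered}, $0<\rho\le1$, if it uses each target only through $Z+\rho\beta_t\xi'$. The vectors $\xi'\sim\gamma$ are independent and hidden from the learner.
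\item[(c)] Let $\tau=h^2\ell^{14}$. A learner is \emph{gated} if it uses the sampler \eqref{eq:sampler} on a grid with $t_0\le\tau/2$, $T\ge1$ and $\Delta_k\le\ell^{-4}t_{k-1}$, and its score has two properties for $t\le\tau$. First, $\|\widehat s(x,y,t)\|\le\|x\|+\ell/\sigma_t$. Second, $\widehat s(\cdot,\cdot,t)$ is determined by the seed and the samples with time at most $2\tau$, together with their indices.
\end{enumerate}
\end{definition}

Type (a) includes every rule of the form
\[
\widehat s\in\operatorname*{arg\,min}_{s\in\mathcal F}\ \sum_{i=1}^Nw_i\|s(U_i)-Z_i\|^2+\operatorname{pen}(s),\qquad |\mathcal F|\le e^D,
\]
with ties broken in a fixed order, followed by any sampler. Indeed, the difference of two objective values is affine in the targets. The class, weights and penalty may depend on all the inputs. So $\mathcal F$ may be any architecture with finite-precision weights, and noise, data and velocity prediction are all covered. Type (a) also includes first-order methods that see the targets only through coordinatewise rounded gradients totalling at most $D$ bits. Given the earlier rounded gradients, the next gradient is affine in the targets, so each transcript defines an intersection of slabs.

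Type (b) includes one-pass SGD, momentum and Adam on any network, provided the gradients have a noise floor. Let $\mathsf J_i=\nabla_\theta s_\theta(U_i)$, and let $\beta_{(i)}$ be $\beta_t$ at the time of sample $i$. Suppose a batch gradient $2\sum_iw_i\mathsf J_i^\top(s_\theta(U_i)-Z_i)$ is observed with added $\mathcal N(0,\Sigma)$ noise, where $\Sigma$ is determined by the inputs and earlier observed gradients, and
\[
\Sigma\succeq4\rho^2\sum_iw_i^2\beta_{(i)}^2\,\mathsf J_i^\top\mathsf J_i .
\]
This observation can be simulated from dithered targets. The added noise need only be a fraction of order $\rho$ of the noise that the targets already cause.

Type (c) includes networks with one bounded-output subnetwork per dyadic time block, as in \cite{tang} or in \cite{gaur} with non-overlapping gates. The subnetworks may have any depth and size. They may be trained by exact SGD, or by any other procedure that uses only the samples of the block.

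\subsection{General Lower Bound}

\begin{theorem}[Lower bound for every timestep law]\label{thm:lower}
There are $c,C>0$ such that the following holds for every grid and every timestep law $\pi$. If a learner has risk at most $\epsilon$ over $\mathcal P$, then
\begin{equation}\label{eq:lower}
N\,\overline F_\pi(u)\ \ge\ c\,\epsilon^{-\Gamma_0}
\end{equation}
in each of these cases:
\begin{enumerate}
\item[(a)] the learner is $D$-convex with $D\le c\,m_\epsilon/\epsilon$, and $u=Ch$;
\item[(b)] the learner is $\rho$-dithered, and $u=Ch/\rho$;
\item[(c)] the learner is gated, and $u=2h\ell^7$.
\end{enumerate}
\end{theorem}

The network classes used to prove minimax rates in \cite{oko,tang} have metric entropy $\tO(m_\epsilon)$. Case (a) allows a description length larger by a factor of nearly $1/\epsilon$.

\subsection{Training-to-Sampling Bound for Online SGD}\label{sec:upper}

We use a gated piecewise polynomial network. Define time blocks $[u_i,u_{i+1})$ covering $[0,T]$ by
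\[
u_0=0,\qquad u_{i+1}=u_i+\ell^{-2}\min\{1,u_i+h^2\}.
\]
On the standard grid there are $\mathcal O(\ell^3)$ blocks. A \emph{box} $Q$ is the product of a lattice cube of side $h/\ell$ meeting $\{\|x\|\le\ell\}$, a lattice cube of side $h_y/\ell$ meeting $[0,1]^{d_y}$, and a time block. Only $\tO(m_\epsilon)$ boxes meet the support of the inputs.

Rescale each box to the unit cube. Let $\varphi_Q$ list the monomials of degree at most $r=\lceil2\ell\rceil$ in each rescaled coordinate, and set $\varphi_Q=0$ outside $Q$. It has $\mathsf n=(r+1)^{d_x+d_y+1}$ entries, and $\|\varphi_Q\|^2\le\mathsf n$. The network is
\[
s_\theta(x,y,t)=-x+v_\theta(x,y,t),\qquad v_\theta=\sum_Q\theta_Q\varphi_Q,\qquad\theta_Q\in\R^{d_x\times\mathsf n}.
\]
Algorithm~\ref{alg:main} trains it by one pass of constant-step SGD with averaging.

\begin{theorem}[Online SGD without a PL assumption]\label{thm:upper}
Let $\pi$ be any timestep law on the standard grid with $\underline F_\pi(h/\ell^3)>0$. The risk of Algorithm~\ref{alg:main} over $\mathcal P$ is at most
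\[
\ell^C\left(\epsilon+\sqrt{\frac{m_\epsilon}{N\,\underline F_\pi(h/\ell^3)}}\right).
\]
The algorithm is gated, and it is $D$-convex with $D\le m_\epsilon\ell^C\log(2N)$. The same risk bound holds when it is run on $\rho$-dithered targets, for any $\rho\le1$.
\end{theorem}

\subsection{Sharp Rates for Standard Timestep Laws}

A family of laws on the standard grids has \emph{index} $\nu\ge0$ if, uniformly in $k$,
\[
\pi_k=\widetilde\Theta\bigl(\Delta_kt_k^{\nu/2-1}\bigr)\quad(t_k\le1),
\qquad
\pi_k=\widetilde\Omega\bigl(\Delta_ke^{-2t_k}\bigr)\quad(t_k>1).
\]
We place a continuous law on the grid by conditioning on $(t_0,T]$ and rounding up. The uniform law $\pi_k=\Delta_k/H_K$ has index $2$, and $\pi_k\propto\Delta_k/t_k$ has index $0$. Under the cosine schedule $\arcsin\sigma_t$ is uniform, and under the linear interpolant $1/(1+\beta_t)$ is uniform. In both cases $t$ has density of order $\beta_t$, so the index is $1$.

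Call a learner \emph{admissible} if, at its accuracy, it falls under a case of Theorem~\ref{thm:lower}, with $1/\rho=\tO(1)$ in case (b).

\begin{corollary}[Sharp online sample complexity]\label{cor:rate}
For a timestep law of index $\nu$,
\[
N=\widetilde\Theta\Bigl(\epsilon^{-\left(2+(d_x+\nu)/\alpha_x+d_y'/\alpha_y\right)}\Bigr)
\]
samples are necessary and sufficient for an admissible learner to have risk $\tO(\epsilon)$. If $\log\beta_t$ has a fixed nondegenerate normal law, the corresponding number is $\exp\Theta(\log^2(1/\epsilon))$. Both statements hold for each of the three types separately.
\end{corollary}

\subsection{Consequence for Localized PL Geometry}

Take uniform timesteps on the standard grid. For a differentiable network, let $\mathcal L(\theta)=\E\|s_\theta(U)-Z\|^2$, with infimum $\mathcal L^\star$. Assumption 3.2 of \cite{gaur} asks for a region on which $\mathcal L$ is $L$-smooth, the inequality $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^\star)$ holds, and the single-sample gradient is unbiased with variance at most $\sigma_g^2$. It also asks that SGD stay in this region almost surely. The step at iteration $i$ is $2/(\mu(i+r_0))$, and we take $r_0=\max\{4,2L/\mu\}$.

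\begin{corollary}[Uniform PL geometry is impossible]\label{cor:pl}
Fix any network, initialization $\theta_0$ and constants $L,\mu,\sigma_g^2,\mathcal E_0$. Suppose that, for every $P\in\mathcal P$, the assumption above holds for single-sample runs of every length, and that
\[
\mathcal L(\theta_0)-\mathcal L^\star\le\mathcal E_0,\qquad
H_K\inf_\theta\E\|s_\theta(U)-s^\star(U)\|^2\le\epsilon^2 .
\]
The region may depend on $P$. Then
\[
\frac{L\sigma_g^2}{\mu^2}+\epsilon\,r_0\sqrt{\mathcal E_0}
=\widetilde\Omega\bigl(\epsilon^{-(d_x+2)/\alpha_x-d_y'/\alpha_y}\bigr).
\]
\end{corollary}

Here the network is unrestricted and its gradients are exact. The conditional bound of \cite{gaur} remains valid. However, the bounded-constant regime that gives $N=\tO(\epsilon^{-2})$ cannot hold over $\mathcal P$ when the network and initialization are chosen without knowing $P$.

\subsection{Extension to Several Noise Draws per Example}

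Suppose each of $N$ clean pairs produces $S$ denoising samples, with independent times, perturbations and dithers. This describes $S$ epochs with fresh noise. Definition~\ref{def:learners} applies to the resulting $NS$ samples.

\begin{corollary}[Data and noise draws]\label{cor:reuse}
For a timestep law of index $\nu\in[0,2]$,
\[
N=\widetilde\Theta\bigl(\epsilon^{-\Gamma_0}\max\{1,\ \epsilon^{-\nu/\alpha_x}/S\}\bigr)
\]
clean pairs are necessary and sufficient for an admissible learner to have risk $\tO(\epsilon)$. Up to logarithms, the minimax rate $N^{-1/\Gamma_0}$ is therefore attainable if and only if $S\ge N^{\nu/(\alpha_x\Gamma_0)}$.
\end{corollary}

For an unconditional model with uniform timesteps, the threshold is $N^{2/(2\alpha+d)}$ epochs.

\section{Conclusion}

The timestep law changes the exponent of the online sample complexity. For the learners studied here, the samples at noise levels near or below the target resolution must by themselves form a minimax-size dataset. Averaged SGD meets this requirement up to logarithms for power-law schedules.

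Three questions remain open. We do not know the largest $D$ for which Theorem~\ref{thm:lower}(a) holds. For exact small-batch SGD on a nonlinear network shared across times, we limit what a PL analysis can certify, but do not bound the algorithm itself. Finally, we have not treated responses supported on a manifold.

\begin{thebibliography}{99}\small
\bibitem{abbe} E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem{ambrogioni} L. Ambrogioni, G. Franzese, et al. From atoms to entropy: Optimal noise allocation for diffusion training in the convex regime. arXiv:2607.20540, 2026.
\bibitem{bach} F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
\bibitem{benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
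\bibitem{bun} M. Bun, T. Steinke and J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.
\bibitem{cpu} T. Cacoullos, V. Papathanasiou and S. Utev. Variational inequalities with examples and an application to the central limit theorem. Ann. Probab., 1994.
\bibitem{cgs} L. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{cf} T. Courtade and M. Fathi. Stability of the Bakry--\'Emery theorem on $\R^n$. J. Funct. Anal., 2020.
\bibitem{daub} I. Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.
\bibitem{dm} A. Delaigle and A. Meister. Density estimation with heteroscedastic error. Bernoulli, 2008.
\bibitem{fu} H. Fu, Z. Yang, M. Wang and M. Chen. Unveil conditional diffusion models with classifier-free guidance: A sharp statistical theory. arXiv:2403.11968, 2024.
\bibitem{gaur} M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi and V. Aggarwal. Finite-time online sample complexity for conditional diffusion models. arXiv:2611.01562, 2026.
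\bibitem{han} Y. Han, M. Razaviyayn and R. Xu. Neural network-based score estimation in diffusion models: Optimization and generalization. ICLR, 2024.
\bibitem{hassibi} B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Process., 1996.
\bibitem{jain} P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). FSTTCS, 2017.
\bibitem{karras} T. Karras, M. Aittala, T. Aila and S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
\bibitem{kingma} D. Kingma, T. Salimans, B. Poole and J. Ho. Variational diffusion models. NeurIPS, 2021.
\bibitem{analytic} Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.
\bibitem{nichol} A. Nichol and P. Dhariwal. Improved denoising diffusion probabilistic models. ICML, 2021.
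\bibitem{oko} K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.
\bibitem{strasman} S. Strasman, S. Surendran and S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.
\bibitem{tang} R. Tang, L. Lin and Y. Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. ICLR, 2025.
\end{thebibliography}

\appendix

\begin{algorithm}[h]
\caption{Online conditional score training and sampling}\label{alg:main}
\textbf{Input:} accuracy $\epsilon$, a law $\pi$ on the standard grid, and samples $(U_i,Z_i)_{i=1}^N$.
\begin{enumerate}
\item Set $t_*=h^2/\ell^6$, $F=\underline F_\pi(h/\ell^3)$ and $B=N/(\epsilon t_0)$. Give time $t_k$ the weight $w_k=F\Delta_k\beta_{t_k}^2/\pi_k\in(0,1]$ if $t_k\ge t_*$, and $w_k=0$ otherwise.
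\item \textbf{Training.} Start at $\theta_0=0$. For $i=1,\dots,N$, with $w$ the weight of sample $i$, set
\[
\theta_i=\theta_{i-1}-\frac{w}{2\mathsf n}\nabla_\theta\|s_{\theta_{i-1}}(U_i)-Z_i\|^2 .
\]
\item Form $\bar\theta=N^{-1}\sum_{i=0}^{N-1}\theta_i$. Round each coordinate to the nearest point of $(\epsilon/\mathsf n)\mathbb Z\cap[-B,B]$, obtaining $\widehat\theta$.
\item Let $\widehat s(x,y,t)$ be $-x$ plus the projection of $v_{\widehat\theta}(x,y,t)$ onto the centered ball of radius $4\beta_t$.
\item \textbf{Sampling.} Given $y$, run \eqref{eq:sampler} with $\widehat s$.
\end{enumerate}
\end{algorithm}

\section{Related Work}

Minimax rates for diffusion models were obtained in \cite{oko} and extended to conditional laws in \cite{fu,tang}. The sufficiency of one log-uniform draw per example is due to \cite{oko}; that design is also used in \cite{analytic}, together with local analyticity. We do not claim the exponent $\Gamma_0$ as new. Our subject is the dependence of the exponent on $\pi$.

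Finite-time gradient training of scores is analyzed in \cite{han,strasman,gaur}. The closest work on timestep allocation is \cite{ambrogioni}, which distinguishes sampling from weighting and optimizes the asymptotic variance of averaged SGD in a fixed, well-specified parametric model. There the schedule determines a constant. Our lower bounds are nonparametric and allow the architecture to be chosen after the schedule.

Several tools are borrowed. The case of dithered targets is close to heteroscedastic deconvolution, where Delaigle and Meister \cite{dm} identified the effective sample size at a frequency as a sum of squared characteristic functions. The integration by parts in \eqref{eq:finger} is the fingerprinting argument of differential privacy \cite{bun}. The one-dimensional estimate in Lemma~\ref{lem:cell} is a Stein-kernel bound of the kind used in \cite{cpu} and in stability theory for strongly log-concave laws \cite{cf}. Lemma~\ref{lem:lms} combines arguments from \cite{hassibi,bach,jain}. To our knowledge, the lower bounds obtained by averaging over convex cells and from the low rank of the sampler are new.

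\section{Proofs of Intermediate Lemmas}

\subsection{Linearization on Convex Cells}

For bounded measurable $g:\R\to\R$ and $G\sim\mathcal N(0,1)$, define the \emph{affine part}
\[
(\Lambda g)(u)=\E g(G)+u\,\E[Gg(G)].
\]

\begin{lemma}[Convex-cell linearization]\label{lem:cell}
Let $\mathbf G=(G_1,\dots,G_n)$ be standard Gaussian. Partition $\R^n$ into at most $e^D$ convex sets, and let $\mathsf C$ be the one containing $\mathbf G$. For each coordinate $i$ and cell $\mathsf c$, let $g_{i,\mathsf c}:\R\to[-1,1]$ be measurable. Then
\[
\Bigl|\E\sum_{i=1}^n\bigl(g_{i,\mathsf C}-\Lambda g_{i,\mathsf C}\bigr)(G_i)\Bigr|\le9D .
\]
\end{lemma}

\begin{proof}
\step{Step 1: One dimension.}
Let $X$ have density $p(u)\propto e^{-u^2/2-V(u)}$, where $V:\R\to(-\infty,\infty]$ is convex. Let $a$ and $v$ be its mean and variance. We claim that for $|g|\le1$,
\begin{equation}\label{eq:oned}
|\E(g-\Lambda g)(X)|\le4(1-v)+a^2/2 .
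\end{equation}
Replacing $V$ by its Moreau envelopes and using dominated convergence, we may assume that $V$ is $C^1$ and $V'$ has linear growth. Put $k(u)=\Cov(X,\mathbf 1_{X>u})$. Nondecreasing functions of $X$ have nonnegative covariance, so
\[
0\le k(u)\le\Cov\bigl(X+V'(X),\mathbf 1_{X>u}\bigr)=p(u).
\]
For Lipschitz $\Phi$, Fubini's theorem gives $\Cov(X,\Phi(X))=\int\Phi'k$. In particular $\int k=v$.

Stein's equation $\Phi'(u)-(u-a)\Phi(u)=g(u)-\E g(a+G)$ has a solution with $\|\Phi'\|_\infty\le2\|g-\E g(a+G)\|_\infty\le4$ \cite[Lemma 2.4]{cgs}. Hence
\[
|\E g(X)-\E g(a+G)|=\Bigl|\int\Phi'(p-k)\Bigr|\le4(1-v).
\]
The function $u\mapsto\E g(u+G)$ has tangent line $\Lambda g$ at zero, and its second derivative is bounded by $\E|G^2-1|\le1$. Since $\E(\Lambda g)(X)=(\Lambda g)(a)$, this proves \eqref{eq:oned}.

\step{Step 2: Average over cells.}
Marginals of log-concave functions are log-concave \cite{prekopa}. Thus, given a cell $\mathsf c$ of positive measure, $G_i$ has a density of the form in Step 1. Call its mean and variance $a_i(\mathsf c)$ and $v_i(\mathsf c)$. The law of total variance gives $\E[1-v_i(\mathsf C)]=\E a_i(\mathsf C)^2$. By \eqref{eq:oned}, the quantity in the lemma is at most $\frac92\E\|a(\mathsf C)\|^2$.

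For $a=a(\mathsf c)$, Jensen's inequality gives
\[
e^{\|a\|^2}\le\E\bigl[e^{\langle a,\mathbf G\rangle}\mid\mathbf G\in\mathsf c\bigr]\le e^{\|a\|^2/2}/\gamma(\mathsf c).
\]
So $\E\|a(\mathsf C)\|^2$ is at most twice the entropy of $\mathsf C$, hence at most $2D$.
\end{proof}

\subsection{An Oscillating Family of Conditional Laws}\label{sec:family}

Let $\psi$ be a Meyer wavelet \cite[Section 4.2]{daub}. It is a real Schwartz function with orthonormal integer translates, whose Fourier transform is supported in $2\le|\zeta|\le9$. Let $\chi$ be a smooth function supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$.

For an amplitude $\lambda>0$ and a large constant $C_1$, put
\[
\delta=(C_1\lambda)^{1/\alpha_x},\qquad\delta_y=(C_1\lambda)^{1/\alpha_y}.
\]
Let $a$ range over $\{0,\dots,\lfloor1/\delta\rfloor-1\}^{d_x}$ and $b$ over $\{0,\dots,\lfloor1/\delta_y\rfloor-1\}^{d_y'}$. These sets have sizes $m_x$ and $m_y$, and we write $m=m_xm_y$. With $\mu_n=\E\psi(G/\delta-n)$, define
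\[
\phi_a(x)=\bigl(\psi(x_1/\delta-a_1)-\mu_{a_1}\bigr)\prod_{l=2}^{d_x}\chi(x_l/\delta-a_l),
\qquad
\chi_b(y)=\prod_{l=1}^{d_y'}\chi(y_l/\delta_y-b_l).
\]
For $j=(a,b)$, set $\phi_j(x,y)=\phi_a(x)\chi_b(y)$. Under $P_\omega$, the covariate is uniform on $[0,1]^{d_y'}\times\{0\}$, and the conditional density is $p_\omega=\gamma f_\omega$ with
\[
f_\omega=1+\lambda\sum_j\omega_j\phi_j .
\]
We write $P_\circ$ for the law with $\omega=0$, and $\Omega_0=[-1,2]^{d_x}$.

\begin{lemma}[Separation and damping]\label{lem:family}
For a suitable $C_1$ and all small $\lambda$, the following hold with constants independent of $\lambda$.
\begin{enumerate}
\item[(i)] $\sum_j|\phi_j|\le C$, $\int\phi_j(x,y)\gamma(dx)=0$, and $P_\omega\in\mathcal P$ for $\omega\in[-2,2]^m$.
\item[(ii)] $\int_{\Omega_0}|\sum_az_a\phi_a|\,d\gamma\ge c\|z\|_1/m_x$ for all $z\in\R^{m_x}$. Consequently,
\[
\E_Y\TV\bigl(p_\omega(\cdot\mid Y),p_{\omega'}(\cdot\mid Y)\bigr)\ge c\lambda\|\omega-\omega'\|_1/m .
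\]
\item[(iii)] Fix $y,x_2,\dots,x_{d_x}$, and let $x_1=u+sG$ with $u\in\R$ and $0<s\le1$. Then
\[
\sum_j\Bigl((\E\phi_j)^2+(\E[G\phi_j])^2\Bigr)\le Ce^{-s^2/\delta^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The absolute values of the translates of $\psi$, $\chi$ and any fixed derivative have bounded sums. So a $q$-th difference of $f_\omega$ with step $(u,0)$ is at most
\[
C\lambda\min\{1,(\|u\|/\delta)^q\}\le C\lambda(\|u\|/\delta)^{\alpha_x}=(C/C_1)\|u\|^{\alpha_x}.
\]
The same argument applies in $y$. Choose $C_1\ge C/A$. Subtracting $\mu_{a_1}$ makes each $\phi_j$ centered, and $|f_\omega-1|\le C\lambda$.

(iii) Put $z=s/\delta$, and let $g$ be the density of $(u+sG)/\delta$. Then
\[
\E\psi(x_1/\delta-n)=\langle\psi(\cdot-n),g\rangle,\qquad
\E[G\psi(x_1/\delta-n)]=\langle\psi(\cdot-n),-zg'\rangle .
\]
We may project $g$ and $g'$ onto the frequency support of $\psi$. By Bessel's inequality and Plancherel's identity, the squares of these coefficients sum to at most
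\[
\int_{2\le|\zeta|\le9}(1+z^2\zeta^2)e^{-z^2\zeta^2}d\zeta\le Ce^{-z^2}.
\]
The case $u=0$, $s=1$ gives $\sum_n\mu_n^2\le Ce^{-1/\delta^2}\le Ce^{-z^2}$. The remaining factors of $\phi_j$ are bounded by one and have disjoint supports.

(ii) By disjointness of the supports in $x_2,\dots,x_{d_x}$, it suffices to take $d_x=1$. Let $g=\sum_nz_n\psi(\cdot-n)$. Orthonormality gives $z_n=\langle g,\psi(\cdot-n)\rangle$, so $\|z\|_1\le C\|g\|_{L^1}$. As $\delta\to0$, the integral of $|g|$ outside $[-1/\delta,2/\delta]$ is $o(1)\|z\|_1$. The constants $\mu_n$ contribute $o(1)\|z\|_1$ inside this interval, by the proof of (iii). Rescaling and using $\gamma\ge c$ on $\Omega_0$ proves the first inequality. The second follows from $P_Y(\chi_b=1)\ge4^{-d_y'}/m_y$.
\end{proof}

\subsection{Low Rank of the Late Sampler}

\begin{lemma}[Approximate rank]\label{lem:rank}
For a gated learner and each $y$, there is a linear space $\mathcal V_y$ of signed measures on $\Omega_0$ with
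\[
\dim\mathcal V_y\le C\ell^{-5/2}h^{-d_x},\qquad
\inf_{\nu\in\mathcal V_y}\bigl\|\widehat p(\cdot\mid y)|_{\Omega_0}-\nu\bigr\|_1\le\epsilon^2 .
\]
The space depends only on $\widehat s(\cdot,y,t)$ for $t\le\tau$.
\end{lemma}

\begin{proof}
\step{Step 1: Displacement.}
For $t_k\le\tau$, the drift in \eqref{eq:sampler} has norm at most $C\Delta_k(\|x_k\|+\ell/\sqrt{t_k})$. Over these steps, $\sum\Delta_k\le\tau$ and $\sum\Delta_k/\sqrt{t_k}\le2\sqrt\tau$. Start the chain at $x$ at any such time, and let $\Xi$ be the largest norm of a partial sum of its later noise increments. Since $\tau$ is small,
\begin{equation}\label{eq:disp}
\max_k\|x_k-x\|\le C\bigl(\tau\|x\|+\ell\sqrt\tau+\Xi\bigr),\qquad
\mathbb P(\Xi>u)\le Ce^{-cu^2/\tau}.
\end{equation}
In particular, a chain started outside $\Omega=[-4,4]^{d_x}$ ends in $\Omega_0$ with probability at most $Ce^{-c/\tau}$.

\step{Step 2: Short groups of steps.}
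Let $n=\lceil\ell^3\rceil$. Starting at the largest grid time not above $\tau$, form $n$ consecutive groups of reverse steps, each of duration between $\tau/(8n)$ and $\tau/(4n)$. The grid conditions allow this, and all these times exceed $\tau/2$. Let $\mathsf K_l$ be the transition kernel of group $l$, and let $v_l\ge\tau/(4n)$ be its total noise variance per coordinate.

For $x\in\Omega$, compare the group with the walk that has the same noise and no drift. The chain rule for relative entropy and \eqref{eq:disp} give
\[
\KL\bigl(\mathsf K_l(x,\cdot)\,\|\,\mathcal N(x,v_lI)\bigr)\le C\frac\tau n\Bigl(1+\frac{\ell^2}\tau\Bigr)\le\frac C\ell .
\]
By Pinsker's inequality, these laws differ by at most $1/4$ in $\|\cdot\|_1$. Partition $\Omega$ into at most $C(n/\tau)^{d_x/2}$ cubes of diameter at most $\sqrt{v_l}/4$. Moving $x$ to the center of its cube changes $\mathcal N(x,v_lI)$ by at most another $1/4$. Therefore, as operators on signed measures,
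\[
\mathsf A_l:=\mathbf 1_\Omega\mathsf K_l=\mathsf R_l+\mathsf E_l,\qquad
\operatorname{rank}\mathsf R_l\le C(n/\tau)^{d_x/2},\qquad\|\mathsf E_l\|_{1\to1}\le\tfrac12 .
\]

\step{Step 3: Multiply the kernels.}
With measures acting on the left,
\[
\mathsf A_1\cdots\mathsf A_n=\mathsf E_1\cdots\mathsf E_n+\sum_{l=1}^n\mathsf A_1\cdots\mathsf A_{l-1}\mathsf R_l\mathsf E_{l+1}\cdots\mathsf E_n .
\]
The first term has norm at most $2^{-n}$. The sum has rank at most
\[
Cn(n/\tau)^{d_x/2}\le C\ell^{3-11d_x/2}h^{-d_x}\le C\ell^{-5/2}h^{-d_x}.
\]
Apply the remaining sampler steps to its range and restrict to $\Omega_0$. Call the result $\mathcal V_y$. By Step 1, inserting the factors $\mathbf 1_\Omega$ changes the output on $\Omega_0$ by at most $Cne^{-c/\tau}$, whatever law enters the first group. The total error is at most $2^{-n}+Cne^{-c/\tau}\le\epsilon^2$.
\end{proof}

\subsection{Score Approximation}

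For bounded $g$ and $\xi\sim\gamma$, write $\mathsf T_tg(x,y)=\E g(e^{-t}x+\sigma_t\xi,y)$. Gaussian integration by parts gives
\begin{equation}\label{eq:grad}
\|\nabla_x\mathsf T_tg\|\le\beta_t\|g\|_\infty .
\end{equation}
If $X_0\sim\gamma$, then $X_t$ and $W$ in \eqref{eq:W} are independent standard Gaussians. For $P\in\mathcal P$, a change of measure therefore gives $p_t=\gamma\,\mathsf T_tf$, and
\begin{equation}\label{eq:compare}
\tfrac12\gamma\le p_t(\cdot\mid y)\le2\gamma,\qquad
\tfrac14\gamma\le(\text{density of $W$ given $U$})\le4\gamma .
\end{equation}
Thus $s^\star=-x+v^\star$, where $v^\star=\nabla_x\log\mathsf T_tf$ satisfies $\|v^\star\|\le4\beta_t$.

\begin{lemma}[Approximation and smoothing bias]\label{lem:approx}
For each $P\in\mathcal P$ there is a parameter $\theta^\circ$ such that, for every box $Q$ and $(x,y,t)\in Q$ with $t>0$,
\[
\|\theta_Q^\circ\|\le C\beta_t,\qquad\|v_{\theta^\circ}(x,y,t)-v^\star(x,y,t)\|\le C\epsilon\beta_t .
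\]
On the standard grid, $\TV(p_0(\cdot\mid y),p_{t_0}(\cdot\mid y))\le C\epsilon$.
\end{lemma}

\begin{proof}
\step{Step 1: Smooth the density ratio.}
Let $g_v$ be the centered Gaussian density with covariance $vI$, and let $c_j=(-1)^{j+1}\binom qj$. Obtain $\widetilde f$ by convolving $f$ with $\sum_{j=1}^qc_jg_{j^2h^2}$ in $x$ and with $\sum_{j=1}^qc_jg_{j^2h_y^2}$ in $y$. Each operation is bounded on $L^\infty$ and differs from the identity by a Gaussian average of $q$-th differences. Hence
\[
\|f-\widetilde f\|_\infty\le C(h^{\alpha_x}+h_y^{\alpha_y})\le C\epsilon,\qquad\|\nabla_x\widetilde f\|\le C/h .
\]
This gives $\|\mathsf T_{t_0}f-f\|_{L^1(\gamma)}\le C\epsilon+C\sqrt{t_0}/h\le C\epsilon$, which is the last claim. For $\Psi=\mathsf T_t\widetilde f$, inequality \eqref{eq:grad} gives $\|\nabla_x\log\Psi-v^\star\|\le C\epsilon\beta_t$.

\step{Step 2: Expand on a box.}
Explicitly,
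\[
\Psi(x,y,t)=\sum_{j,l=1}^qc_jc_l\iint f(x',y')\,g_{\sigma_t^2+j^2h^2}(x'-e^{-t}x)\,g_{l^2h_y^2}(y'-y)\,dx'dy' .
\]
Let $(x^0,y^0,t^0)$ be the corner of $Q$ with rescaled coordinates zero, and let those coordinates range over the complex polydisc of radius $2$. Note that $\|x^0\|\le2\ell$ and $\sigma_{t^0}^2+h^2\ge c\min\{1,t^0+h^2\}$. By the choice of side lengths, each Gaussian mean above moves by $\mathcal O(1/\ell)$ standard deviations, and each variance changes by a factor $1+\mathcal O(1/\ell)$. Scaling to unit variance shows that each kernel changes by $\mathcal O(1/\ell)$ in $L^1$. Its gradient has $L^1$ norm at most $C$ divided by its original standard deviation.

It follows that $\Psi$ is holomorphic near the polydisc, with $|\Psi|\ge1/4$ and
\[
\|\nabla_x\Psi/\Psi\|\le B_Q:=Ce^{-t^0}(\sigma_{t^0}^2+h^2)^{-1/2}.
\]
Also $B_Q\le C\beta_t$ for all $t>0$ in the block. By Cauchy's estimate, the Taylor coefficient of $\nabla_x\Psi/\Psi$ with multi-index $n$ has norm at most $B_Q2^{-|n|}$. Let $\theta_Q^\circ$ consist of the coefficients with all $n_l\le r$. Then $\|\theta^\circ_Q\|\le CB_Q$, and the remainder on $Q$ is at most $CB_Q2^{-r}\le C\epsilon\beta_t$.
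\end{proof}

\section{Obtaining the Final Results}

For Theorem~\ref{thm:lower}, use the family of Appendix~\ref{sec:family} with $\lambda=C_0\epsilon$, where $C_0$ is a large constant. Then $\delta\asymp h$ and $m\asymp m_\epsilon$. Draw $\omega$ uniformly from $[-1,1]^m$, and draw the data from $P_\omega$.

\subsection{Proof of the Lower Bound for Convex and Dithered Learners}\label{sec:ab}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a,b)]
\step{Step 1: Accuracy forces correlation.}
Let $\widehat\omega\in[-1,1]^m$ minimize $\E_Y\TV(p_{\widehat\omega},\widehat p)$, chosen measurably as a function of $\widehat p$. The triangle inequality and Lemma~\ref{lem:family}(ii) give $\E\|\widehat\omega-\omega\|_1\le Cm\epsilon/\lambda$. For large $C_0$ this is at most $m/6$. Since $\E\|\omega\|^2=m/3$,
\begin{equation}\label{eq:corr}
\E\langle\omega,\widehat\omega\rangle\ge m/6 .
\end{equation}

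\step{Step 2: Express the correlation through Gaussian samples.}
We have $P_\omega=\frac12P_\circ+\frac12P_{2\omega}$. Generate each pair by tossing a fair coin between these components, and let $\mathcal B$ be the set of indices drawn from $P_\circ$. Write $\phi_{ij}=\phi_j(X_{0,i},Y_i)$. The function
\[
\E[\widehat\omega_j\mid\omega]=\E_{P_\circ}\Bigl[\widehat\omega_j\prod_if_\omega(X_{0,i},Y_i)\Bigr]
\]
is a polynomial in $\omega$. Its derivative in $\omega_j$ is
\[
\lambda\sum_i\E_{P_\circ}\Bigl[\widehat\omega_j\phi_{ij}\prod_{i'\ne i}f_\omega(X_{0,i'},Y_{i'})\Bigr]
=2\lambda\,\E\Bigl[\widehat\omega_j\sum_{i\in\mathcal B}\phi_{ij}\Bigm|\omega\Bigr].
\]
Integration by parts gives $\int_{-1}^1ug(u)\,du=\frac12\int_{-1}^1(1-u^2)g'(u)\,du$. With $e_j=(1-\omega_j^2)\widehat\omega_j\in[-1,1]$, we obtain
\begin{equation}\label{eq:finger}
\E\langle\omega,\widehat\omega\rangle=\lambda\,\E\sum_{i\in\mathcal B}\sum_je_j\phi_{ij}.
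\end{equation}

\step{Step 3: Linearize.}
Let $\mathcal G$ be generated by $\omega$, $\mathcal B$, the seed, all inputs, all clean pairs outside $\mathcal B$, and coordinates $2,\dots,d_x$ of all clean responses. In case (b), include all dithered targets as well. By \eqref{eq:W}, given $\mathcal G$, the first coordinates of $X_{0,i}$ for $i\in\mathcal B$ have the form $u_i+s_iG_i$. Here $u_i$ is $\mathcal G$-measurable and the $G_i$ are independent standard Gaussians. If sample $i$ has time $t$, then
\[
s_i=\sigma_t\quad\text{in case (a)},\qquad
s_i=\frac{\rho\,\sigma_t}{\sqrt{1+\rho^2}}\quad\text{in case (b)}.
\]
Define
\[
L_{ij}=\E[\phi_{ij}\mid\mathcal G]+G_i\,\E[G_i\phi_{ij}\mid\mathcal G].
\]
In case (b), $e_j$ is $\mathcal G$-measurable, so replacing $\phi_{ij}$ by $L_{ij}$ leaves \eqref{eq:finger} unchanged.

In case (a), given $\mathcal G$, the targets are affine in $(G_i)_{i\in\mathcal B}$. Hence $(e_j)_j$ is constant on each of at most $e^D$ convex cells in these variables. On a cell, $\sum_je_j\phi_{ij}$ is a function of $G_i$ bounded by $C$, and its affine part is $\sum_je_jL_{ij}$. By Lemma~\ref{lem:cell}, the replacement changes \eqref{eq:finger} by at most $C\lambda D$. Setting $D=0$ in case (b), we get from \eqref{eq:corr} that
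\begin{equation}\label{eq:master}
\frac m6\le\lambda\sum_j\E\Bigl|\sum_{i\in\mathcal B}L_{ij}\Bigr|+C\lambda D .
\end{equation}

\step{Step 4: Bound the affine parts.}
Given $(\omega,\mathcal B)$, the vector $(L_{ij})_j$ depends only on sample $i$ and its dither. These vectors are independent, and they are centered by Lemma~\ref{lem:family}(i). By Lemma~\ref{lem:family}(iii),
\[
\sum_j\E[L_{ij}^2\mid\omega,\mathcal B]\le C\,\E e^{-s_i^2/\delta^2}\le C\overline F_\pi(u),
\]
with $u=\delta$ in case (a) and $u=\sqrt2\,\delta/\rho$ in case (b). The Cauchy--Schwarz inequality turns \eqref{eq:master} into
\[
\frac m6\le C\lambda\sqrt{mN\overline F_\pi(u)}+C\lambda D .
\]
If $D\le c\,m_\epsilon/\epsilon$ with $c$ small, the last term is at most $m/12$. Then $N\overline F_\pi(u)\ge cm/\lambda^2$, which is \eqref{eq:lower} because $\overline F_\pi$ is nondecreasing.
\end{proof}

\subsection{Proof of the Lower Bound for Gated Learners}\label{sec:c}

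\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\mathcal S$ consist of the seed and the indexed samples with time at most $2\tau$. Fix $b$ and a point $y$ with $\chi_b(y)=1$. Then $p_\omega(\cdot\mid y)$ depends only on $\omega^b=(\omega_{a,b})_a$, while the space $\mathcal V_y$ of Lemma~\ref{lem:rank} depends only on $\mathcal S$. For a small constant $c_0$ independent of $C_0$, let $\mathcal A$ be the event that $p_\omega(\cdot\mid y)|_{\Omega_0}$ is within $3c_0\lambda$ of $\mathcal V_y$ in $\|\cdot\|_1$. Outside $\mathcal A$, Lemma~\ref{lem:rank} gives $\TV(p_\omega(\cdot\mid y),\widehat p(\cdot\mid y))\ge c_0\lambda$.

\step{Step 1: A fixed subspace is rarely close.}
Let $\mathbb Q$ be the law of $(\omega,\mathcal S)$ when $\omega^b$ is replaced by zero in generating the data. Under $\mathbb Q$, the vector $\omega^b$ is uniform and independent of $\mathcal S$. Given $\mathcal S$, the ball of radius $2$ in $\mathcal V_y$ has an $\epsilon^2$-net of size at most $(5/\epsilon^2)^{\dim\mathcal V_y}=e^{o(m_x)}$. On $\mathcal A$, some net point is within $4c_0\lambda$ of $p_\omega(\cdot\mid y)|_{\Omega_0}$.

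For one net point, Lemma~\ref{lem:family}(ii) confines $\omega^b$ to a set of $\ell_1$-diameter at most $m_x/10$, if $c_0$ is small. The probability of such a set is at most $(m_x/10)^{m_x}/m_x!\le e^{-m_x}$. Hence $\mathbb Q(\mathcal A)\le e^{-m_x/2}$.

\step{Step 2: Change measure.}
Replacing $\omega^b$ by zero changes $f_\omega$ by at most $C\lambda$, on a set of covariates of probability at most $1/m_y$. The relative entropy per pair is therefore at most $C\lambda^2/m_y$. A pair contributes to $\mathcal S$ with probability $\pi(t\le2\tau)$, independently of its value. So the true law $\mathbb P$ of $(\omega,\mathcal S)$ satisfies
\[
\KL(\mathbb P\|\mathbb Q)\le CN\pi(t\le2\tau)\lambda^2/m_y .
\]
Data processing gives $\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))\le\KL(\mathbb P\|\mathbb Q)+\log2$. If $N\pi(t\le2\tau)\le cm/\lambda^2$ with $c$ small, then $\mathbb P(\mathcal A)\le1/2$. Averaging over $y$ and $b$ shows that the risk is at least $4^{-d_y'}c_0\lambda/2$, which exceeds $\epsilon$ for large $C_0$.

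Thus $N\pi(t\le2\tau)\ge c\epsilon^{-\Gamma_0}$. Finally, $\sigma_t^2\le2t$ gives $\pi(t\le2\tau)\le e\,\overline F_\pi(2\sqrt\tau)$.
\end{proof}

\subsection{Proof of the Training-to-Sampling Bound}\label{sec:upperproof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\E_k$ integrate over a fresh input at time $t_k$, with the trained parameters fixed. Put $e=v_{\bar\theta}-v_{\theta^\circ}$. We will use
\begin{equation}\label{eq:snr}
\sum_k\Delta_k\beta_{t_k}^2\le\int_{t_0}^\infty\beta_t^2\,dt=-\log\sigma_{t_0}\le C\ell .
\end{equation}

\step{Step 1: Error at the trained times.}
Fix a box $Q$, and let $V_Q$ be the largest value of $\beta_t^2$ over $t\ge t_*$ in its block. For all such $t$, we have $V_Q/(C\ell^4)\le\beta_t^2\le V_Q$.

Each row of $\theta_Q$ follows the recursion of Lemma~\ref{lem:lms}. Its feature is $\sqrt w\,\varphi_Q(U)$, and its label is the corresponding coordinate of $\sqrt w\,\mathbf 1_Q(U)(Z+X_t)$. The bias is that coordinate of $\sqrt w\,\mathbf 1_Q(v^\star-v_{\theta^\circ})$. By \eqref{eq:W} and \eqref{eq:compare}, the conditional noise variance is at most $4V_Q$, or $5V_Q$ with dithering. Since $\pi_kw_k=F\Delta_k\beta_{t_k}^2$, Lemmas~\ref{lem:lms} and~\ref{lem:approx} give
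\[
F\,\E\sum_{t_k\ge t_*}\Delta_k\beta_{t_k}^2\E_k\bigl[\mathbf 1_Q\|e\|^2\bigr]
\le\frac{C\mathsf nV_Q}N+CFV_Q\epsilon^2\sum_k\Delta_k\beta_{t_k}^2\E_k\mathbf 1_Q .
\]
Divide by $FV_Q$ and sum over the $\tO(m_\epsilon)$ boxes that meet the support. By \eqref{eq:snr},
\begin{equation}\label{eq:trained}
\E\sum_{t_k\ge t_*}\Delta_k\E_k\|e\|^2\le\tO\Bigl(\frac{m_\epsilon}{NF}+\epsilon^2\Bigr).
\end{equation}

\step{Step 2: Extrapolation below $t_*$.}
On the first block, the function $R(t)=\iint\|e(x,y,t)\|^2\gamma(dx)P_Y(dy)$ is a nonnegative polynomial of degree at most $2r$. Let $R_{\max}$ be the maximum of this polynomial on $[0,u_1]$. Markov's polynomial inequality gives $|R'|\le8r^2R_{\max}/u_1$. So $R\ge R_{\max}/2$ on a subinterval of length $a=u_1/(16r^2)$.

We have $t_0<t_*\le a/4$, and the mesh in this block is at most $\epsilon^2u_1\le a/4$. The grid points of that subinterval lying in $[t_*,u_1)$ therefore have $\sum\Delta_k\ge a/2$. Consequently,
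\[
\sum_{t_k<t_*}\Delta_kR(t_k)\le\frac{aR_{\max}}4\le\sum_{t_*\le t_k<u_1}\Delta_kR(t_k).
\]
By \eqref{eq:compare}, $\E_k\|e\|^2$ is within a factor $2$ of $R(t_k)$. Hence \eqref{eq:trained} holds with the sum over all $k$.

\step{Step 3: The final score and the sampler.}
Outside the boxes, $v_{\bar\theta}=0$ and $\|v^\star\|\le4\beta_t$. This region has probability at most $2\gamma(\|x\|>\ell)\le\epsilon^2$. Together with Lemma~\ref{lem:approx} and \eqref{eq:snr}, this gives
\[
\E\sum_k\Delta_k\E_k\|v_{\bar\theta}-v^\star\|^2\le\tO\Bigl(\frac{m_\epsilon}{NF}+\epsilon^2\Bigr).
\]
The last claim of Lemma~\ref{lem:lms}, summed over boxes and rows, gives $\E\|\bar\theta\|^2\le CN/t_0$. So $\|\bar\theta\|>B$ has probability at most $C\epsilon^2$, and contributes at most that much to the risk. Otherwise, rounding changes each output coordinate by at most $\epsilon$, which costs $CT\epsilon^2$ in squared score error. The projection cannot increase the error, since $\|v^\star\|\le4\beta_t$.

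Apply Lemma~\ref{lem:benton} for each $y$, with $\kappa=\epsilon^2$ and $m_2\le2d_x$. Its terms other than the score error total $\mathcal O(\ell\epsilon^2)$. Pinsker's and Jensen's inequalities, followed by the smoothing bound in Lemma~\ref{lem:approx}, give the stated risk.

\step{Step 4: Types of the learner.}
The parameter $\widehat\theta_Q$ depends only on the indexed samples in $Q$. For any $\tau\ge h^2$, a block meeting $[0,\tau]$ ends before $2\tau$. Also $\|\widehat s\|\le\|x\|+4/\sigma_t$. So the learner is gated.

Given the inputs, $\bar\theta$ is affine in the targets, and all but $\tO(m_\epsilon)$ of its coordinates vanish identically. Each rounded value corresponds to an interval. The level sets of $\widehat\theta$ are therefore convex, and their number has logarithm at most $m_\epsilon\ell^C\log(2N)$.
\end{proof}

\subsection{Verification of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
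Let $u=\widetilde\Theta(h)$. For $t\le1$ we have $\sigma_t^2\asymp\beta_t^{-2}\asymp t$, and for $t>1$ we have $\beta_t^2\asymp e^{-2t}$. A law of index $\nu$ thus satisfies
\[
\overline F_\pi(u)\le\tO\Bigl(\int_{t_0}^1t^{\nu/2-1}e^{-ct/u^2}dt\Bigr)+e^{-c/u^2}=\tO(h^\nu),
\qquad
\underline F_\pi(u)=\widetilde\Omega(h^\nu).
\]
Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, apply Theorem~\ref{thm:lower} at accuracy $\epsilon\ell^C$. This changes $h$ and $m_\epsilon$ only by logarithmic factors, and Algorithm~\ref{alg:main} remains admissible at that accuracy.

For the log-normal law, $\overline F_\pi(u)\le\pi(\sigma_t\le\sqrt u)+e^{-1/u}\le e^{-c\ell^2}$. The density of $t$ is $1+\beta_t^2$ times a fixed normal density evaluated at $\log\beta_t$. Since $|\log\beta_t|\le C\ell$ on $[t_0,T]$, we get $\underline F_\pi(u)\ge e^{-C\ell^2}$. Apply the two theorems again.
\end{proof}

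\begin{proof}[Proof of Corollary~\ref{cor:pl}]
Run the same SGD on $1$-dithered targets. We check that the hypotheses survive.

The population objective changes by a constant, and the gradient remains unbiased. Put $\mathsf J=\nabla_\theta s_\theta(U)$. By \eqref{eq:compare}, $\Cov(W\mid U)\succeq I/4$. The original gradient $2\mathsf J^\top(s_\theta(U)-Z)$ therefore has variance at least $\E[\beta_t^2\|\mathsf J\|^2]$. Dithering adds $4\E[\beta_t^2\|\mathsf J\|^2]$, so the new variance is at most $5\sigma_g^2$.

Given $U$, the original target has an everywhere positive density. The law of any finite dithered sample is thus absolutely continuous with respect to the original law, and almost-sure containment is preserved.

Proposition 3.4 of \cite{gaur} uses only smoothness, the PL inequality and these properties of the gradient sequence. It gives
\[
\E\mathcal L(\theta_N)-\mathcal L^\star\le C\Bigl(\frac{\mathcal E_0r_0^2}{N^2}+\frac{L\sigma_g^2}{\mu^2N}\Bigr).
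\]
Let $\mathsf M=L\sigma_g^2/\mu^2+\epsilon r_0\sqrt{\mathcal E_0}$ and $N=\lceil H_K\mathsf M/\epsilon^2\rceil+1$. The loss $\mathcal L$ differs from the squared score error by a constant, so $H_K\E\|s_{\theta_N}(U)-s^\star(U)\|^2\le C\epsilon^2$. By Lemmas~\ref{lem:benton} and~\ref{lem:approx}, this dithered learner has risk at most $C\epsilon\sqrt\ell$. Corollary~\ref{cor:rate} with $\nu=2$ gives $N=\widetilde\Omega(\epsilon^{-\Gamma_2})$. Hence $\mathsf M=\widetilde\Omega(\epsilon^{2-\Gamma_2})$.
\end{proof}

\section{Extension: Several Noise Draws per Example}

\begin{proof}[Proof of Corollary~\ref{cor:reuse}]
\step{Step 1: Lower bound.}
In Appendix~\ref{sec:ab}, let $i$ index a clean pair together with all its draws, and let $t^1,\dots,t^S$ be their times. Only the value of $s_i$ changes. Put $\Sigma=\sum_l\sigma_{t^l}^{-2}$. Under $P_\circ$, given the $S$ inputs, each coordinate of $X_0$ is Gaussian with precision $1+\sum_l\beta_{t^l}^2\le\Sigma$. All $S$ targets are affine in $X_0$.

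A dithered target is equivalent to an observation of $X_0+\rho\sigma_{t^l}\xi'$. So the dithered targets add precision $\Sigma/\rho^2$. In both cases $\rho^2/(2\Sigma)\le s_i^2\le1$, with $\rho=1$ in case (a). Using $e^{-z}\le\min\{1,1/z\}$ and $u=\sqrt2\,\delta/\rho$,
\[
\E e^{-s_i^2/\delta^2}\le\E\min\{1,u^2\Sigma\}\le\min\Bigl\{1,\ S\sum_k\pi_k\min\{1,u^2/\sigma_{t_k}^2\}\Bigr\}.
\]
For index $\nu\le2$, the last sum is $\tO(h^\nu)$. In Appendix~\ref{sec:c}, a pair contributes to $\mathcal S$ with probability at most $\min\{1,S\pi(t\le2\tau)\}$, and nothing else changes. All three cases give
\[
N\min\{1,Sh^\nu\}=\widetilde\Omega(\epsilon^{-\Gamma_0}).
\]

\step{Step 2: Upper bound.}
For each pair and each time block, keep the first draw, if any, that lies in the block and has time at least $t_*$. Take one SGD step per pair, on the sum of the retained losses. Let $\Pi$ be the $\pi$-mass of the eligible times in a block. That block receives an i.i.d.\ stream in which an eligible $t_k$ occurs with probability
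\[
\pi_k'=\pi_k\frac{1-(1-\Pi)^S}{\Pi}\ge\frac{\pi_k}2\min\{S,1/\Pi\}.
\]
For a law of index $\nu$, we have $\pi_k/(\Delta_k\beta_{t_k}^2)=\widetilde\Omega(\min\{1,t_k\}^{\nu/2})$ and $\Pi=\tO(\min\{1,t_k\}^{\nu/2})$. Hence
\[
\min_{t_k\ge t_*}\frac{\pi_k'}{\Delta_k\beta_{t_k}^2}=\widetilde\Omega\bigl(\min\{1,Sh^\nu\}\bigr).
\]
Define $F$ and $w_k$ using $\pi'$ in place of $\pi$. Appendix~\ref{sec:upperproof} treats each box separately and then adds expectations, so it applies without change. It gives risk $\tO(\epsilon)$ once $N\min\{1,Sh^\nu\}\ge\epsilon^{-\Gamma_0}$. Substituting $\epsilon=N^{-1/\Gamma_0}$ gives the threshold for $S$.
\end{proof}

\section{Supplementary Lemmas}

\begin{lemma}[Averaged least-mean-squares]\label{lem:lms}
Let $(\varphi_i,z_i,b_i,\zeta_i)$ be i.i.d.\ copies of $(\varphi,z,b,\zeta)$, where $\varphi\in\R^n$, $\|\varphi\|^2\le n$, and
\[
z=\langle\theta^\circ,\varphi\rangle+b+\zeta,\qquad\E[\zeta\mid\varphi]=0,\qquad\E[\zeta^2\mid\varphi]\le V .
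\]
Let $\theta_0=0$, $\theta_i=\theta_{i-1}-n^{-1}\varphi_i(\langle\theta_{i-1},\varphi_i\rangle-z_i)$, and $\bar\theta=N^{-1}\sum_{i=0}^{N-1}\theta_i$. With $H=\E\varphi\varphi^\top$ and $\|u\|_H^2=u^\top Hu$,
\[
\E\|\bar\theta-\theta^\circ\|_H^2\le\frac{2n\|\theta^\circ\|^2+4nV}N+2\E b^2,
\qquad
\E\|\bar\theta\|^2\le N\,\E z^2 .
\]
\end{lemma}

\begin{proof}
Put $\eta=1/n$ and $M_i=I-\eta\varphi_i\varphi_i^\top$, so that $0\preceq M_i\preceq I$. Write $\theta_i-\theta^\circ=e_i+e_i'$, where
\[
e_0=-\theta^\circ,\quad e_i=M_ie_{i-1}+\eta b_i\varphi_i,\qquad
e_0'=0,\quad e_i'=M_ie_{i-1}'+\eta\zeta_i\varphi_i .
\]
With $u=\langle e_{i-1},\varphi_i\rangle$,
\[
\|e_i\|^2\le\|e_{i-1}\|^2-2\eta u(u-b_i)+\eta(u-b_i)^2=\|e_{i-1}\|^2-\eta u^2+\eta b_i^2 .
\]
Summing and using convexity gives $\E\|\bar e\|_H^2\le n\|\theta^\circ\|^2/N+\E b^2$ for the average $\bar e$. The same computation gives $\|\theta_i\|^2\le\|\theta_{i-1}\|^2+\eta z_i^2$, which proves the last claim.

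Next, $\Sigma_i=\E e_i'e_i'^\top\preceq\eta VI$ by induction, because
\[
\Sigma_i\preceq\eta V\,\E M_i^2+\eta^2VH\preceq\eta V(I-\eta H)+\eta^2VH .
\]
Since $\E[e_{i+j}'\mid e_i']=(I-\eta H)^je_i'$,
\[
\E\|\bar e'\|_H^2\le\frac2{N^2}\sum_{i<N}\sum_{j\ge0}\tr\bigl(H(I-\eta H)^j\Sigma_i\bigr)\le\frac{2nV}N .
\]
Combine the two bounds using $\|\bar e+\bar e'\|_H^2\le2\|\bar e\|_H^2+2\|\bar e'\|_H^2$.
\end{proof}

\begin{lemma}[Reverse-process stability {\cite[Theorem 2]{benton}}]\label{lem:benton}
Let $p_0$ be a law on $\R^{d_x}$ with second moment $m_2<\infty$, and let $p_t$ be its forward marginals. Suppose $t_0<1\le T$ and $\Delta_k\le\kappa\min\{1,t_{k-1}\}$ with $\kappa\le1$. The output law $\widehat p$ of \eqref{eq:sampler} satisfies, for a universal constant $C$,
\[
\KL(p_{t_0}\|\widehat p)\le C\Bigl(\sum_k\Delta_k\E\|\widehat s(X_{t_k},t_k)-\nabla\log p_{t_k}(X_{t_k})\|^2+\kappa^2d_xK+\kappa(d_xT+m_2)+(d_x+m_2)e^{-2T}\Bigr).
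\]
\end{lemma}

\end{document}
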